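# Dominated Strategies Survive Projected Gradient Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that two players who learn by projected gradient ascent can keep a strictly dominated action in use forever, from a set of initial conditions of positive measure. Our example is a version of Matching Pennies in which each row has a slightly worse twin, against which the column player is indifferent. Two linear functions of the strategies then follow an explicit planar recursion, and the theorem reduces to two one-step calculations.

The proof works directly in discrete time, covers every sequence of sufficiently small step sizes, and uses no numerical computation. It also strengthens the known conclusion: the dominated actions together have probability at least $1/50$ in every round.

## 1 Introduction

A learner has no regret if, in the long run, it earns as much as the best fixed action would have earned [Hannan, 1957]. When all players learn in this way, empirical play approaches the set of coarse correlated equilibria [Cesa-Bianchi and Lugosi, 2006]. Such equilibria can be supported on strictly dominated actions [Viossat and Zapechelnyuk, 2013], so whether these actions disappear has to be settled algorithm by algorithm.

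For many algorithms they do. Examples include continuous-time regularised learning, of which gradient ascent with lazy projection is a special case [Mertikopoulos and Sandholm, 2016], and, in time average, the domination-avoiding learners of [Nisan and Zerah, 2026]. In contrast, dominated actions survive under a large class of evolutionary dynamics [Berger and Hofbauer, 2006; Hofbauer and Sandholm, 2011], and under the continuous-time projection dynamic of a single population [Sandholm et al., 2008].

The closest work to ours is [Submission 2233, 2026], whose Theorem 3.1 states that they also survive when two independent players use discrete-time projected gradient ascent. The proof there computes the six segments of a continuous-time orbit to sixteen decimal places. It then bounds the propagation of the numerical error, constructs a basin of attraction, and passes to discrete time through an approximation theorem of [Dupuis and Nagurney, 1993].

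Our contribution is a proof of that theorem which needs none of these steps. We choose a different game, in which the column player's payoff is zero against every dominated row. The twins then have no effect on the underlying Matching Pennies oscillation. We can therefore analyse the oscillation by itself, in the plane, and read off the behaviour of the twins afterwards.

Several ingredients come from earlier work. Adding a "feeble twin" to a cycling game is the device of [Berger and Hofbauer, 2006] and [Hofbauer and Sandholm, 2011], and [Submission 2233, 2026] applies it to Matching Pennies. [Sandholm et al., 2008] observed that the projection dynamic selects against a dominated action at interior states, and that the boundary can undo this selection. The rotation of gradient dynamics in $2\times2$ games is described by [Singh et al., 2000], and the outward drift of its discretisation is standard (see [Bailey et al., 2020]). Survival against an externally imposed oscillation appears in [Mertikopoulos and Viossat, 2022, Appendix C] and in [Submission 2233, 2026, Section 3.1]. Our choice of payoffs makes an oscillation produced by two learners almost as easy to handle as an imposed one.

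## 2 Set Up

Consider a bimatrix game with payoff matrices $A$ and $B$. Players 1 and 2 choose mixed strategies $x$ and $y$ from simplices $X$ and $Y$, and receive $x^\top Ay$ and $x^\top By$ respectively. Measure and interior in $X\times Y$ are taken relative to its affine hull.

**Definition 2.1.** Row $\alpha$ is *strictly dominated* if some row $\alpha'$ satisfies $A_{\alpha' j}>A_{\alpha j}$ for every column $j$.

### 2.1 Projected gradient algorithm

From an initial profile $(x^1,y^1)$, and with step sizes $\gamma_t>0$, the players update simultaneously by

$$x^{t+1}=\Pi_X\big(x^t+\gamma_tAy^t\big),\qquad y^{t+1}=\Pi_Y\big(y^t+\gamma_tB^\top x^t\big), \tag{1}$$

where $\Pi$ denotes Euclidean projection. We use two textbook facts about projection onto a simplex. It does not increase Euclidean distances, and it has the form

$$\Pi(v)_\alpha=\max\{v_\alpha-\lambda,\,0\}, \tag{2}$$

where the number $\lambda=\lambda(v)$ is the same for all coordinates $\alpha$.

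### 2.2 Regret and projected gradient

The regret of player 1 after $T$ rounds is $\max_{x\in X}\sum_{t\le T}(x-x^t)^\top Ay^t$, and that of player 2 is defined in the same way. With $\gamma_t=t^{-1/2}$, each player's regret under (1) is $O(\sqrt T)$ in any fixed game [Zinkevich, 2003, Theorem 1]. We need this only for Corollary 3.2.

## 3 Results

**Theorem 3.1.** *There are a $4\times2$ bimatrix game, in which rows 3 and 4 are strictly dominated, and a set $U\subset X\times Y$ of positive measure with the following property. For every initial profile in $U$ and every sequence of step sizes $0<\gamma_t\le 1/400$, the iterates (1) satisfy*

$$x^t_3+x^t_4\ge \tfrac1{50}\qquad\text{for all }t.$$

*In particular, some strictly dominated action $\alpha\in\{3,4\}$ satisfies*

$$\limsup_{t\to\infty}x^t_\alpha\ge\tfrac1{100}.$$

*If $\sum_t\gamma_t=\infty$, then $\limsup_{t\to\infty} x^t_\alpha\ge 1/50$ for both $\alpha=3$ and $\alpha=4$.*

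This contains Theorem 3.1 of [Submission 2233, 2026], with the explicit threshold $\delta=1/400$. The step sizes need not be monotone or tend to zero.

Dividing all payoffs by 400 has the same effect on (1) as dividing all step sizes by 400. In the rescaled game the theorem therefore applies to $\gamma_t=t^{-1/2}$ from the first round.

**Corollary 3.2.** *There is a bimatrix game in which, from a positive measure set of initial profiles, both players have no regret under (1) with $\gamma_t=t^{-1/2}$, yet player 1 puts probability at least $1/50$ on strictly dominated actions in every round.*

### 3.1 Matching Pennies with two feeble twins

Let $d=1/1000$, and consider the game

$$\begin{array}{c|cc} & 1 & 2\\ \hline 1 & (1,\,-100) & (-1,\,100)\\ 2 & (-1,\,100) & (1,\,-100)\\ 3 & (1-d,\,0) & (-1-d,\,0)\\ 4 & (-1-d,\,0) & (1-d,\,0)\end{array} \tag{3}$$

Row 1 strictly dominates its twin, row 3, and row 2 strictly dominates its twin, row 4. We describe a profile by the coordinates

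$$s=10(x_1-x_2),\qquad r=y_1-y_2,\qquad g_1=x_1-x_3,\qquad g_2=x_2-x_4,$$

and call $g_i$ the *lead* of row $i$ over its twin. The payoff gradients are

$$Ay=(r,\,-r,\,r-d,\,-r-d),\qquad B^\top x=(-10s,\,10s). \tag{4}$$

Because the entries of $x$ sum to one, the total probability of the dominated rows is

$$x_3+x_4=\tfrac12(1-g_1-g_2). \tag{5}$$

### 3.2 Why the twins survive

By (5), it is enough to keep both leads a fixed distance below $1/2$. The point $(s,r)$ circles the origin without entering the open unit disc, so each of $x_1$ and $x_2$ falls to $0.475$ or less once per revolution. At that moment its lead is also at most $0.475$. A lead grows by at most $\gamma_t d$ per step, which is too slow to reach $1/2$ within one revolution.

Appendices A–C give the complete proof. Appendix D, which the theorem does not need, shows that the same idea also gives an attracting periodic orbit in continuous time. Our argument uses the exact form of (4), so it does not settle the conjecture of [Submission 2233, 2026] that survival occurs on an open set of games.

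## A Dynamics in the Plane

Write $\operatorname{clip}(a)$ for the point of $[-1,1]$ nearest to $a$, and define

$$F_h(s,r)=\big(s+hr,\ \operatorname{clip}(r-hs)\big),$$

$$K=\{(s,r):\ |r|\le1,\ \ |s+r|\le2,\ \ s^2+r^2\ge1\}.$$

Every point of $K$ has $|s|\le3$, and hence norm at most $\sqrt{10}$.

**Lemma A.1.** *Let $0<h\le1/20$ and $z\in K$. Then $F_h(z)\in K$, and the direction of $F_h(z)$ is that of $z$ turned clockwise by an angle $\theta\in[h/20,\ \pi/3)$.*

*Proof.* Write $z=(s,r)$ and $z'=F_h(z)=(s',r')$.

*Invariance.* Clearly $|r'|\le1$. If clipping occurs then $r'^2=1$, and otherwise $\|z'\|^2=(1+h^2)\|z\|^2$. In both cases $\|z'\|\ge1$. Since $r'\le\max\{r-hs,-1\}$,

$$s'+r'\le\max\big\{(1-h)(s+r)+2hr,\ \ s+hr-1\big\}.$$

The first entry is at most $2(1-h)+2h=2$, and the second is at most $s+r\le2$. The symmetry $z\mapsto-z$ gives $s'+r'\ge-2$. Thus $z'\in K$.

*Turning.* The number $r'$ lies between $r$ and $r-hs$, so $r'=r-\mu hs$ for some $\mu\in[0,1]$. Hence $\|z'-z\|\le h\|z\|$, and the signed clockwise angle satisfies $|\theta|\le\arcsin h<\pi/3$. Moreover,

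$$\|z\|\,\|z'\|\sin\theta=rs'-sr'=h(r^2+\mu s^2)\ge h/2.$$

For the last inequality, either there is no clipping and we may take $\mu=1$, or there is clipping and $|r|\ge1-3h\ge0.85$. As $\|z\|\,\|z'\|\le10$, we obtain $\theta\ge\sin\theta\ge h/20$. □

## B Dynamics in the Game

**Lemma B.1.** *In the game (3), suppose that $(s,r)\in K$ and $g_1,g_2\ge0$. Let primes denote values after one step of (1) with step size $0<\gamma\le1/400$. Then*

$$(s',r')=F_{20\gamma}(s,r)\qquad\text{and}\qquad g_i'=\min\{g_i+\gamma d,\ x_i'\}\quad(i=1,2). \tag{6}$$

*Proof.* By (4), the entries of $y+\gamma B^\top x$ have sum $1$ and difference $r-20\gamma s$. Projecting onto the segment $Y$ therefore gives $r'=\operatorname{clip}(r-20\gamma s)$.

Nonnegative leads give $x_1+x_2\ge1/2$, and $|s|\le3$ gives $|x_1-x_2|\le3/10$. Hence $x_1,x_2\ge1/10$. Since $\|x'-x\|\le\gamma\|Ay\|\le4\gamma<1/10$, both $x_1'$ and $x_2'$ are positive. By (2) and (4), there is a $\lambda$ such that

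$$x_1'=x_1+\gamma r-\lambda,\qquad x_2'=x_2-\gamma r-\lambda.$$

Subtracting gives $s'=s+20\gamma r$. The same $\lambda$ applies to the twins, so $x'_{i+2}=\max\{x_i'-g_i-\gamma d,\ 0\}$ for $i=1,2$. Subtracting this from $x_i'$ gives the formula for $g_i'$. □

## C Proof of Theorem 3.1

*Proof.* Take the game (3), and let

$$U=\{(x,y)\in X\times Y:\ (s,r)\in K,\ \ g_1,g_2\in[0,\,0.475]\}.$$

All the defining inequalities are strict at $x=(0.4,\,0.25,\,0.2,\,0.15)$, $y=(0.5,\,0.5)$, so $U$ has positive measure.

Start in $U$, and write $z^n=(s^n,r^n)$. By induction, Lemmas A.1 and B.1 apply at every step. Thus $z^n$ stays in $K$ and the leads stay nonnegative. Step $n$ increases each lead by at most $\gamma_nd$, and turns $z^n$ clockwise by an angle in $[\gamma_n,\pi/3)$.

We claim that $g_1^t\le0.48$ for every $t$. Let $m\le t$ be the last time at which $g_1^m\le0.475$. Such a time exists by the choice of $U$, and we may assume $m<t$. For $m<n\le t$ we have $x_1^n\ge g_1^n>0.475$, and so

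$$s^n\ge10(2x_1^n-1)>-\tfrac12 .$$

Because $\|z^n\|\ge1$, the points $z^{m+1},\dots,z^t$ all avoid the sector of directions within $\pi/3$ of the negative $s$-axis. No step turns far enough to jump over this sector, so the total angle turned from time $m+1$ to time $t$ is less than $4\pi/3$. Consequently

$$\sum_{n=m}^{t-1}\gamma_n\le\gamma_m+\frac{4\pi}3<5,\qquad\text{and so}\qquad g_1^t\le0.475+5d=0.48 .$$

The same argument with the positive $s$-axis gives $g_2^t\le0.48$. By (5),

$$x_3^t+x_4^t\ge\tfrac12(1-0.96)=\tfrac1{50}\qquad\text{for all }t.$$

One of the two twins therefore has probability at least $1/100$ infinitely often.

Finally, suppose that $\sum_t\gamma_t=\infty$. If $x_4^t>0$ for all large $t$, then (6) gives $g_2^{t+1}=g_2^t+\gamma_td$ for all large $t$, contradicting $g_2^t\le0.48$. So $x_4^t=0$ infinitely often, and at those times $x_3^t\ge1/50$. Exchanging the roles of the twins completes the proof. □

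## D Continuous Time Analysis

[Submission 2233, 2026, Proposition D.3] also exhibits, in a $3\times2$ game, a periodic orbit that absorbs a positive measure set of trajectories in finite time. We obtain such an orbit by deleting row 4 from (3).

The continuous-time dynamics take $\dot x$ and $\dot y$ to be the projections of $Ay$ and $B^\top x$ onto the tangent cones of $X$ at $x$ and of $Y$ at $y$. Explicitly, for some $\lambda$ common to all rows, $\dot x_\alpha=(Ay)_\alpha-\lambda$ if $x_\alpha>0$, and $\dot x_\alpha=\max\{(Ay)_\alpha-\lambda,0\}$ if $x_\alpha=0$. The equation for $y$ is analogous. A Lipschitz vector field projected in this way on a convex polytope has, from each initial point, a unique absolutely continuous solution, which satisfies the equations at almost every time $t\ge 0$ [Dupuis and Nagurney, 1993].

**Proposition D.1.** *In the game (3) without row 4, there is a periodic orbit, of period $P=\pi/10$, that is reached in finite time from every initial profile with $1<s^2+r^2<4$ and $x_3<x_1$. On a segment of this orbit, $x_3>0.06$.*

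*Proof.* Write $g=x_1-x_3$. As long as $x_1,x_2>0$, the following hold at almost every time:

- $\dot s=20r$;
- $\dot r=-20s$, except that $\dot r=0$ when $|r|=1$ and $sr<0$;
- $\dot g\le d$, with equality when $x_3>0$.

Thus $s^2+r^2$ does not increase, so $|s|\le2$. Also $g$ stays nonnegative, because $g<0$ forces $x_3>0$ and hence $\dot g>0$. It follows that $|x_1-x_2|\le1/5$ and $2x_1+x_2\ge1$, whence $x_1,x_2\ge1/5$. By continuity, $x_1$ and $x_2$ never vanish, and the equations above hold throughout.

The point $(s,r)$ therefore follows a circle clockwise until it meets a line $r=\pm1$, slides along that line to $(0,\pm1)$, and then runs around the unit circle with period $P$.

It remains to determine $g$. Put $c=\frac12+\frac s{20}$. From $x_1+x_2+x_3=1$ we get

$$x_3=\tfrac23(c-g). \tag{7}$$

So $0\le g\le c<1$, and $g=c$ exactly when $x_3=0$. Since $\dot g=d$ while $x_3>0$, the coordinate $x_3$ vanishes somewhere in each time interval of length $1/d$. For $t\ge1/d$ it follows that

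$$g(t)=\min_{0\le\tau\le1/d}\big\{c(t-\tau)+d\tau\big\}. \tag{8}$$

Indeed, $g\le c$ and $\dot g\le d$ make every term on the right an upper bound for $g(t)$, and equality holds when $t-\tau$ is the most recent zero of $x_3$.

Once $(s,r)$ has spent time $1/d$ on the unit circle, (8) expresses $g$ as a fixed function of the position on that circle. The coordinates $(s,r,g)$ determine the profile, so all these trajectories reach the same periodic orbit. When $s=1$ on this orbit, taking $\tau=P/2$ in (8) and using (7) gives

$$x_3\ge\tfrac23\Big(\tfrac1{10}-\tfrac{dP}2\Big)>0.06 .$$

By continuity, $x_3>0.06$ on a segment of the orbit. □
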